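# Convexity and hardness of maximum likelihood for discrete acyclic directed mixed graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete models defined by acyclic directed mixed graphs are fitted by local ascent, with no guarantee of reaching the maximum likelihood. We show that maximum likelihood reduces to a convex program if every head with three or more vertices is a bi-directed clique with empty district-tail. Every stationary point among the positive distributions is then a global maximum. For maximal ancestral graphs, once each vertex is given its own covariate, this condition is also necessary. If it fails, there can be arbitrarily many maximizers, and approximating the maximum is NP-hard when the state spaces are part of the input. The same negative conclusions hold, without covariates, for the bi-directed chain on five vertices.

## 1 Introduction

An acyclic directed mixed graph (ADMG) has directed ($\to$) and bi-directed ($\leftrightarrow$) edges, and encodes the conditional independences that survive when some variables of a DAG are hidden. Richardson [14] factorized these models into terms $p(x_H\mid x_{\mathrm{tail}(H)})$ indexed by *heads* $H$, so that they could be parametrized and scored. The resulting parametrization is smooth [7].

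A score such as BIC also requires the maximum of the likelihood. The fitting algorithms of [4, 5] optimize one group of parameters at a time and give no global guarantee. For Gaussian models, multiple modes occur already with four vertices [3]. The entropy-based scores of [1, 10] avoid the maximization. Here we ask when the discrete maximum itself can be found.

The positive half of the answer can be seen in the graph $\mathcal G_1$ with edges $1\to2\to4$ and $2\leftrightarrow3\leftrightarrow4$, the running example of [6]. Its distributions have the form $Q_1(x_1)Q_{234}(x_2,x_3,x_4\mid x_1)$, where

$$\sum_{x_4}Q_{234}=Q_{23}(x_2,x_3\mid x_1),\qquad \sum_{x_3}Q_{234}=Q_2(x_2\mid x_1)\,Q_4(x_4\mid x_2),$$

and $Q_{23}$ has margins $Q_2(x_2\mid x_1)$ and $Q_3(x_3)$. The product makes these constraints non-convex. If both displayed equalities are weakened to "$\le$", they become convex once $Q_{234}$ is written on a logarithmic scale. Nothing is lost by this, because a two-way table whose row and column sums are too small can be increased until both are correct. For three-way tables with prescribed two-way margins this can be impossible.

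Call an ADMG *tame* if every head with at least three vertices is a bi-directed clique with empty district-tail. Let $\mathcal G^+$ be obtained from $\mathcal G$ by giving each vertex a new parent of its own, representing a covariate or an experimental regime. For a maximal ancestral graph $\mathcal G$, our main result is the following dichotomy.

- If $\mathcal G$ is tame, maximum likelihood for $\mathcal G^+$ reduces to a convex program, and every positive table has exactly one stationary point.
- Otherwise positive tables can have arbitrarily many maximizers. With the graph fixed and the state spaces growing, the maximum log-likelihood of $N$ observations is NP-hard to approximate within $N^{1-\gamma}$, for any $\gamma>0$.

The first half holds for all tame ADMGs, with or without covariates. It covers DAGs and all graphs with heads of size at most two, however large their districts. For an arbitrary ADMG, the same convex program is exact on tables sufficiently close to a positive distribution in the model. Without covariates we classify the bi-directed forests; the general classification remains open.

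Heads of size three are known to obstruct variation independence of the marginal log-linear parameters of [6], and ancestral graphs without them have simple imsets [10]. The two-way completion has been used for two-player non-signalling strategies [11, 12], and the logarithmic change of variables is that of geometric programming [2]. We combine these two devices along the recursion that underlies the factorization of [14].

§2 fixes notation, §3 states the results and constructs the convex program, and §4 proves hardness.

## 2 Definitions and Basic Concepts

Let $\mathcal G$ be an ADMG on $V$. Each $X_v$ has a finite state space $\mathfrak X_v$, which may be a single point. We write $\mathrm{pa}$ and $\mathrm{an}$ for parents and ancestors, with $v\in\mathrm{an}(v)$, and $u<v$ if $u\in\mathrm{an}(v)\setminus\{v\}$. Vertices joined by $\leftrightarrow$ are *spouses*.

A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The set $\mathrm{barren}(W)$ consists of the $<$-maximal elements of $W$. The *districts* of $W$ are the components of the bi-directed graph induced on $W$.

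### 2.1 Heads and blocks

A nonempty set $H$ is a *head* if $H=\mathrm{barren}(H)$ and $H$ lies in one district $S$ of $\mathrm{an}(H)$. Its *district-tail* is $S\setminus H$, and $\mathrm{tail}(H)=(S\cup\mathrm{pa}(S))\setminus H$.

A *block* is a district of some ancestral set. For a block $S$ put $H(S)=\mathrm{barren}(S)$. The block is *plain* if $S=H(S)$ and any two of its vertices are spouses.

**Proposition 1.**

(i) *The map $S\mapsto H(S)$ is a bijection from blocks to heads, and $S\setminus H(S)$ is the district-tail.*

(ii) *If $v\in H(S)$, the districts of $S\setminus v$ are blocks. Every other vertex of $H(S)$ belongs to the head of its district.*

(iii) *Nonempty subsets of plain blocks are plain blocks.*

*Proof:* A block $S$ is a district of $\mathrm{an}(S)=\mathrm{an}(H(S))$. Conversely, the district of $\mathrm{an}(H)$ containing a head $H$ has barren set $H$. This gives (i). For (ii), the set $\mathrm{an}(S)\setminus v$ is ancestral, and maximal elements remain maximal in subsets. Repeating (ii) gives (iii). □

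Thus $\mathcal G$ is tame exactly when every block is plain or has $|H(S)|\le2$.

### 2.2 The model and its likelihood

Let $\mathcal P(\mathcal G)$ be the set of strictly positive distributions obeying the global Markov property (m-separation). We use two known facts.

- By [14, Theorem 4] (see also [7, Theorem 4.12 and Remark 4.15]), each $p\in\mathcal P(\mathcal G)$ satisfies $p(x_A)=\prod_{H\in[A]}p(x_H\mid x_{\mathrm{tail}(H)})$ for ancestral $A$. The partition $[W]$ is formed by removing the barren subset of each district of $W$, and repeating.
- By [13], a positive $p$ is Markov if and only if the following holds for every ancestral $A$ and $v\in\mathrm{barren}(A)$: the conditional $p(x_v\mid x_{A\setminus v})$ depends only on $x_{S\cup\mathrm{pa}(S)}$, where $S$ is the district of $v$ in $A$.

For counts $n(x)$ with total $N$, define

$$\ell(p)=\sum_x n(x)\log p(x),\qquad \hat\ell(\mathcal G)=\sup_{p\in\mathcal P(\mathcal G)}\ell(p).$$

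We call $p\in\mathcal P(\mathcal G)$ *stationary* if $\ell(q)\le\ell(p)+o(\|q-p\|)$ as $q\to p$ within $\mathcal P(\mathcal G)$. Local maxima are stationary. So are positive solutions of the likelihood equations in the head-tail parameters, since these parameters are smooth functions of $p$.

If all counts are positive, the supremum is attained. Indeed, the Markov distributions form a compact set, and $\ell=-\infty$ at those with a zero.

### 2.3 Ancestral graphs and covariates

An ADMG is *ancestral* if spouses are always incomparable under $<$. It is a *maximal ancestral graph* (MAG) if, in addition, every non-adjacent pair can be m-separated. Every ADMG is Markov equivalent to a MAG. In a MAG, the endpoints of a bi-directed path are adjacent whenever each interior vertex is an ancestor of an endpoint [16].

The graph $\mathcal G^+$ has an additional variable $Z_v$ and edge $Z_v\to v$ for each $v\in V$. Its blocks are those of $\mathcal G$ and the singletons $\{Z_v\}$. Hence it is tame if and only if $\mathcal G$ is.

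## 3 Maximum likelihood

Let $M(\mathcal G)=\sum_H|\mathfrak X_{H\cup\mathrm{tail}(H)}|$ be the total size of the head-tail tables.

**Theorem 2.** *Let $\mathcal G$ be a tame ADMG, with any finite state spaces and any counts.*

(i) *Every stationary point in $\mathcal P(\mathcal G)$ is a global maximizer. If all counts are positive, there is exactly one.*

(ii) *The number $\hat\ell(\mathcal G)$ is the value of an explicit convex program in $M(\mathcal G)$ variables. It can be computed within $\eta$ in time polynomial in $|V|$, $M(\mathcal G)$, $N$ and $\log(1/\eta)$.*

**Theorem 3.** *Let $\mathcal F$ be either $\mathcal G^+$ for a fixed MAG $\mathcal G$ that is not tame, or the bi-directed chain on five vertices.*

(i) *Fix $\gamma>0$. Given the state spaces and the full table of counts, written in unary, it is NP-hard to compute $\hat\ell(\mathcal F)$ within $N^{1-\gamma}$.*

(ii) *For every $m$ there are state spaces and positive counts for which $\ell$ has at least $2^m$ global maximizers in $\mathcal P(\mathcal F)$.*

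Consequently a MAG $\mathcal G$ is tame if and only if every positive table has a unique maximum likelihood estimate under $\mathcal G^+$. Unless $\mathrm P=\mathrm{NP}$, these are also exactly the MAGs for which $\hat\ell(\mathcal G^+)$ can be approximated in polynomial time.

### 3.1 Kernel systems

A *system* $w$ assigns to each block $S$ a positive function $w_S$ of $x_{S\cup\mathrm{pa}(S)}$. If all districts of $W$ are blocks, let $w_W$ be the product of their functions, with $w_\emptyset=1$. Consider the inequalities

$$\sum_{x_v}w_S\le w_{S\setminus v},\qquad v\in H(S).\tag{1}$$

The system is *relaxed* if (1) holds for every block, with equality for the plain blocks. It is *exact* if equality always holds. The functions in an exact system play the role of the district factors of Tian and Pearl [17].

**Lemma 4.** *For any ADMG, $\mathcal P(\mathcal G)=\{Q_V: Q\text{ is exact}\}$.*

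*Proof:* Let $Q$ be exact, let $A$ be ancestral, and let $v\in\mathrm{barren}(A)$ have district $S$. Only the factor $Q_S$ of $Q_A$ involves $x_v$, so $\sum_{x_v}Q_A=Q_{A\setminus v}$.

Every ancestral set, including $\emptyset$, is reached from $V$ by deleting barren vertices. Hence $p=Q_V$ is a distribution with $p(x_A)=Q_A$. Since $p(x_v\mid x_{A\setminus v})=Q_S/Q_{S\setminus v}$, it is Markov.

Conversely, for $p\in\mathcal P(\mathcal G)$ define

$$Q^p_S=\prod_{H\in[S]}p(x_H\mid x_{\mathrm{tail}(H)}).$$

The block of each $H\in[S]$ lies in $S$, so this is a function of $x_{S\cup\mathrm{pa}(S)}$. The partition acts separately on each district, so $p(x_A)=Q^p_A$ for ancestral $A$. Apply this to $\mathrm{an}(S)$ and $\mathrm{an}(S)\setminus v$, and cancel the factors of the other districts. The result is equality in (1). □

**Lemma 5.** *If $\mathcal G$ is tame and $w$ is relaxed, there is an exact $Q$ with $Q_S\ge w_S$ for all blocks $S$.*

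*Proof:* Put $Q_S=w_S$ for plain $S$. By Proposition 1(iii), the equations for these blocks hold. Treat the other blocks in order of increasing size. For $v\in H(S)$ let

$$d_v=Q_{S\setminus v}-\sum_{x_v}w_S .$$

This is nonnegative, because $Q_{S\setminus v}\ge w_{S\setminus v}$ by induction.

If $H(S)=\{v\}$, take $Q_S=w_S+d_v/|\mathfrak X_v|$.

Suppose $H(S)=\{u,v\}$. Neither vertex is a parent of a vertex in $S$. By Proposition 1(ii) and the equations for smaller blocks,

$$\sum_{x_u}Q_{S\setminus v}=Q_{S\setminus\{u,v\}}=\sum_{x_v}Q_{S\setminus u}.$$

Thus, for each value of the tail, $\sum_{x_u}d_v$ and $\sum_{x_v}d_u$ have a common value $d$. Take $Q_S=w_S+d_ud_v/d$, where the added term is zero if $d=0$. That term sums to $d_v$ over $x_v$ and to $d_u$ over $x_u$, as required. □

### 3.2 The convex program

For any ADMG consider the problem

$$\text{maximize }\sum_x n(x)\log w_V(x)\quad\text{over relaxed systems }w.\tag{2}$$

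Use $w_S$ as coordinates for plain blocks, and $\log w_S$ for the others. The constraints for plain blocks are then linear. Each remaining constraint reads

$$\log\sum_{x_v}w_S-\log w_{S\setminus v}\le0 .$$

The first term is a log-sum-exp function, and each $\log w_{S'}$ is linear or concave in the coordinates. So the constraints are convex and the objective is concave.

By Lemma 4, the value of (2) is always at least $\hat\ell(\mathcal G)$. By Lemma 5, the two are equal for tame graphs.

### 3.3 Proof of Theorem 2

(i) Let $p,q\in\mathcal P(\mathcal G)$ and $0<\theta<1$. Interpolate between $Q^p$ and $Q^q$ in the coordinates above. This gives a relaxed system whose entries are weighted arithmetic or geometric means. Arithmetic means dominate geometric ones, so Lemmas 4 and 5 yield

$$p_\theta\in\mathcal P(\mathcal G),\qquad p_\theta\ge p^{1-\theta}q^{\theta}.\tag{3}$$

The right side is $p+O(\theta)$, and $p_\theta$ sums to one. Hence $\|p_\theta-p\|=O(\theta)$. If $p$ is stationary, then

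$$\theta\,(\ell(q)-\ell(p))\le\ell(p_\theta)-\ell(p)\le o(\theta),$$

so $\ell(q)\le\ell(p)$.

If $p\ne q$, then $\sum_x\sqrt{p(x)q(x)}<1$, so (3) with $\theta=1/2$ is strict in some cell. With positive counts, $p$ and $q$ therefore cannot both be maximizers.

(ii) It remains to bound the running time. All blocks can be listed by starting from the districts of $V$ and applying Proposition 1(ii) repeatedly. By (1), all entries of a relaxed system are at most one.

To bound the entries below, put $U_S=1/|\mathfrak X_S|$. For $0<\epsilon\le1$, replace a relaxed $w$ by

$$\frac{w_S+\epsilon U_S}{1+\epsilon}\quad(S\text{ plain}),\qquad \frac{w_S+\epsilon^{|S|}U_S}{(1+\epsilon)^{|S|}}\quad(\text{otherwise}).$$

The new system is relaxed. Indeed, the first expression dominates the second, non-plain blocks have at least two vertices, and $\prod(a_i+b_i)\ge\prod a_i+\prod b_i$ for nonempty products of nonnegative terms. The objective falls by at most $N|V|\epsilon$. Taking $\epsilon=\min\{1,\eta/(2N|V|)\}$, we may therefore require all entries to be at least $(\epsilon/3)^{|V|}/|\mathfrak X_V|$.

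A strictly feasible point is given by $U_S$ on plain blocks and $e^{-|S|}U_S$ on the others. After the linear equations are eliminated, the feasible set is a convex body with a known interior point. The logarithms of its inner and outer radii, and of the Lipschitz constants of the constraints and objective, are polynomially bounded. These functions and their gradients can be evaluated to any precision in polynomial time. The ellipsoid method [9, Chapter 4] now gives the claim. □

### 3.4 Examples

In $\mathcal G_1$ the only block that is not plain is $\{2,3,4\}$, and its head is $\{3,4\}$. Thus $\mathcal G_1$ is tame.

So is the chain $1\leftrightarrow\cdots\leftrightarrow k$ with the additional edges $i\to i+2$. It has a single district of size $k$, but no three incomparable vertices.

The chain $1\leftrightarrow2\leftrightarrow3$ is not tame, although it is Markov equivalent to a DAG. Hence the covariates cannot simply be dropped from Theorem 3.

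### 3.5 Tables close to the model

For graphs that are not tame, the convex program is still exact when the model fits well.

**Proposition 6.** *Fix any ADMG, its state spaces, and $p\in\mathcal P(\mathcal G)$. If $\nu=n/N$ is sufficiently close to $p$, the value of (2) is $\hat\ell(\mathcal G)$. In particular, this holds with probability tending to one for independent samples from $p$.*

*Proof:* Write $y=\log w$, and let $L_\nu(y)=\sum_x\nu(x)y_V(x)$, which is linear in $y$. There is one constraint function $g(y)=\log\sum_{x_v}e^{y_S}-y_{S\setminus v}$ for each $S$, each $v\in H(S)$, and each value of $x_T$, where $T=(S\cup\mathrm{pa}(S))\setminus v$.

Put $y^p=\log Q^p$. Since $Q^p_S/Q^p_{S\setminus v}=p(x_v\mid x_T)$, every direction $h$ satisfies

$$\sum_{x_T}p(x_T)\,\nabla g(y^p)\cdot h=E_p[h_S-h_{S\setminus v}].$$

Along any sequence of deletions of barren vertices from $V$ to $\emptyset$, the right sides telescope to $L_p(h)$. Each pair $(S,v)$ occurs in some such sequence. Averaging over all sequences gives

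$$L_p(h)=\sum_g\lambda_g\nabla g(y^p)\cdot h,\qquad\text{with all }\lambda_g>0.\tag{4}$$

Let $w$ be relaxed and near $Q^p$, with total slack $\sigma=-\sum_g g(y)$. Define, in order of increasing $|S|$,

$$Q_S=w_S+\sum_{\emptyset\ne B\subseteq H(S)}\frac{(-1)^{|B|+1}}{|\mathfrak X_B|}\Big(Q_{S\setminus B}-\sum_{x_B}w_S\Big).$$

On summing over $x_v$, the terms for $B$ and $B\cup\{v\}$ cancel whenever $v\notin B\ne\emptyset$. What remains is $Q_{S\setminus v}$. Induction also gives $Q-w=O(\sigma)$, so $Q$ is positive and exact.

Apply (4) to $h=\log Q-y$. Since $h=O(\sigma)$ and $g(y+h)=0$,

$$L_\nu(h)\ge\big(\min_g\lambda_g-o(1)\big)\sigma\qquad\text{as }(w,\nu)\to(Q^p,p).$$

So for $\nu$ near $p$, no relaxed system in a fixed neighbourhood of $Q^p$ has objective above $\hat\ell(\mathcal G)$.

A maximizer $\hat p$ satisfies $\mathrm{KL}(\nu\|\hat p)\le\mathrm{KL}(\nu\|p)$. Hence $Q^{\hat p}$ lies in that neighbourhood when $\nu$ is close enough to $p$. It is then a local maximizer of (2), and by convexity a global one. □

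## 4 Hardness for graphs that are not tame

A likelihood can only reward probability placed on observed cells, and the logarithm of a product of two probabilities is concave. Products alone therefore cause no difficulty.

We will use heavily weighted observations to make the largest attainable probability of a cell equal to $\kappa+\pi\rho$. Here $\kappa$ is a constant, while $\pi$ and $\rho$ are free parameters. When $\pi\rho$ is much smaller than $\kappa$, the logarithm is nearly bilinear. This lets us encode the maximum cut of a simple graph, which is NP-hard to compute [8].

### 4.1 Two configurations

**Lemma 7.** *A MAG fails to be tame if and only if it contains one of the following:*

(I) *a path $t\leftrightarrow c\leftrightarrow a$ with $t$ and $a$ incomparable and not spouses;*

(II) *a bi-directed triangle $a,b,c$ and a vertex $t$ with $t\leftrightarrow c$ and $t<a$.*

*Proof:* In case I, $\{t,c,a\}$ is a head and not a clique. In case II, $\{a,b,c\}$ is a head whose district-tail contains $t$.

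Conversely, suppose I does not occur. We claim that every head is a bi-directed clique. Otherwise take two vertices of a head that are not spouses, and a shortest bi-directed path $v_0,\dots,v_k$ between them in its block.

The vertices $v_i$ and $v_{i+2}$ are not spouses, so they are comparable. The endpoints are maximal, so $k\ge3$, $v_2<v_0$ and $v_{k-2}<v_k$. Hence for some $i$ we have both $v_{i+2}<v_i$ and $v_{i+1}<v_{i+3}$.

By maximality of the graph, $v_i$ and $v_{i+3}$ are adjacent. A directed edge would give $v_{i+2}<v_{i+3}$ or $v_{i+1}<v_i$, which is impossible for spouses. A bi-directed edge would shorten the path. This proves the claim.

If the graph is not tame, some block $S$ therefore has $|H(S)|\ge3$ and $S\ne H(S)$. Choose $t\in S\setminus H(S)$ with a spouse $c\in H(S)$. Then $t<a$ for some $a\in H(S)\setminus c$. Any third vertex $b$ of the head gives II. □

In particular, tameness of a MAG can be checked in polynomial time.

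Fix such a configuration and call its vertices *active*. Give all other vertices, and their covariates, a single state. In case I, treat $X_b$ and $Z_b$ as constants equal to $0$.

By Lemma 4, the covariate margins in $\mathcal P(\mathcal G^+)$ vary freely of $p(x\mid z)$. Their contribution to $\hat\ell$ is obtained from the empirical margins, so we need only consider the conditional likelihood. Every $p\in\mathcal P(\mathcal G^+)$ has the following properties.

**(A)** If a set $B$ of active vertices contains all active ancestors of its members, the conditional law of $X_B$ depends only on $Z_B$.

To see this, factorize the ancestral set consisting of $\mathrm{an}(B)$ and all covariates. In case I, property (A) applies to every $B$. In case II, the only possible relations among active vertices are $t<a$ and $t<b$. So (A) applies to $\{c\}$ and to every $B$ containing $t$.

**(B)** Put $\pi_s=p(X_t=0\mid Z_t=s)$. There are probability vectors $\rho_i$ such that

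$$p(X_t=0,X_a=j\mid Z_t=s,Z_a=i)=\pi_s\rho_i(j).$$

In case I, maximality places $t$ and $a$ in different districts of $\mathrm{an}(\{t,a\})$, where neither has a child. The factorization then gives (B). In case II, $\{a\}$ is a district of $\mathrm{an}(a)$, so the law of $X_a$ given $X_t,Z_t,Z_a$ does not depend on $Z_t$.

### 4.2 The data

Let $\Gamma$ be a simple graph on $\{1,\dots,k\}$ with $m\ge1$ edges. An *arc* is an ordered pair $s=(i_1,i_2)$ of adjacent vertices. Let $E$ be the set of the $4m$ pairs $e=(s,j)$, where $s$ is an arc and $j\in\{1,2\}$. Set

$$K=600m,\quad \kappa=\frac1{8k},\quad u=\frac\kappa K,\quad \delta=\frac{\kappa}{1600mK},\quad L=\frac{8mK}{\kappa\delta^2}.$$

The responses $X_t$ and $X_c$, and in case II also $X_b$, take values in $\{0,1\}$. The response $X_a$ takes values in $\{0,1,2\}$.

Each covariate has a default level $0$. The other levels are the arcs for $Z_t$, the vertices of $\Gamma$ for $Z_a$, and in case II the elements of $E$ for $Z_b$. The covariate $Z_c$ has one further level for each test below. Coordinates are listed in the order $t,a,b,c$.

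A *test* $\tau$ consists of a level $z$ of $Z_c$, a value $\omega$ of $(Z_t,Z_a,Z_b)$, and a target distribution $w^\tau$ for the responses. For each value $o$ of $(X_t,X_a,X_b)$ define

$$p^\tau(o,1)=p(o,1\mid\omega,z),\qquad p^\tau(o,0)=p(o,0\mid 0,0,0,z).$$

By (A) applied to $\{c\}$, this is a probability distribution.

The tests are listed below, with $s=(i_1,i_2)$. Unlisted target mass is placed on the all-zero response.

| Case | One test for each | $\omega$ | Nonzero values of $w^\tau(o,1)$ |
|---|---|---|---|
| I, II | vertex $i$ | $(0,i,0)$ | $1-5u/2$ at $000$; $u$ at each of $010$, $020$ |
| I | $e=(s,j)$, at level $z_e$ | $(0,i_j,0)$ | $\kappa$ at $000$; $u$ at $0j0$ |
| II | $e=(s,j)$, at level $z_e$ | $(s,i_j,0)$ | $\kappa+u/2$ at $000$; $u/2$ at $0j0$ |
| II | $e=(s,j)$, at level $z'_e$ | $(s,i_j,e)$ | $u/2$ at $0j1$ |

Each test contributes counts $Lw^\tau$ to the cells that define $p^\tau$. These counts are integers, because all targets are multiples of $u/2$.

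We also place $K$ observations in each cell $R_e$, and one in each cell $C_s$. We use the same symbols for the probabilities of these cells:

$$R_e=p(0,0,0,1\mid s,0,y_e,z_e),\qquad C_s=p(1,0,0,0\mid s,0,0,0).$$

Here $y_e=0$ in case I and $y_e=e$ in case II. The size of the table and the total count are polynomial in $k+m$.

Up to an explicit constant, the conditional log-likelihood is

$$F(p)=-L\sum_\tau\mathrm{KL}(w^\tau\|p^\tau)+K\sum_e\log(R_e/\kappa)+\sum_s\log C_s .$$

We compare it with the positive number

$$F^*=m\big(3-\log\tfrac{25}4\big)+\mathrm{maxcut}(\Gamma)\log\tfrac{25}{24}.$$

### 4.3 Bounds on the likelihood

**Lemma 8.** *Every $p\in\mathcal P(\mathcal G^+)$ has $F(p)\le F^*+0.01$.*

*Proof:* If some test has divergence above $\delta^2/2$, then

$$F(p)\le-4mK/\kappa+4mK\log(1/\kappa)<0 .$$

By Pinsker's inequality we may therefore assume that $\|p^\tau-w^\tau\|_1\le\delta$ for all tests.

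The vertex tests and (B) give

$$\rho_i(1),\rho_i(2)\ge u-\delta,\qquad \rho_i(1)+\rho_i(2)\le5u/2+\delta .$$

Put $r_i(1)=\min\{(\rho_i(1)+\delta)/u,\,3/2\}$ and $r_i(2)=5/2-r_i(1)$. Then

$$r_i(j)\in[1,3/2],\qquad \rho_i(j)\le ur_i(j)+2\delta.\tag{5}$$

Fix $e=(s,j)$ and write $i=i_j$. Sum over $X_a$ in the cell $R_e$, use (A) to change $Z_a$ to $i$, and split according to whether $X_a=j$. In case I this gives

$$\begin{aligned}R_e&\le p(X_t=0,X_a=j\mid s,i)+p(X_a\ne j,X_c=1\mid i,z_e)\\&\le\pi_s\rho_i(j)+\kappa+\delta .\end{aligned}$$

In case II, the tests at $z'_e$ and $z_e$ give

$$\begin{aligned}R_e&\le p(X_t=0,X_a=j,X_b=0\mid s,i,e)+p(X_t=0,X_a\ne j,X_c=1\mid s,i,z_e)\\&\le\big(\pi_s\rho_i(j)-u/2+\delta\big)+\big(\kappa+u/2+\delta\big).\end{aligned}$$

In both cases (5) yields $R_e\le\kappa+u\pi_sr_i(j)+4\delta$, and hence

$$K\log(R_e/\kappa)\le\pi_sr_i(j)+4K\delta/\kappa .$$

Also $C_s\le1-\pi_s$. Let $\bar r_s=r_{i_1}(1)+r_{i_2}(2)\in[2,3]$, and put

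$$\phi(r)=\max_\pi\{\pi r+\log(1-\pi)\}=r-1-\log r .$$

Summing the bounds gives

$$F(p)\le\sum_s\phi(\bar r_s)+0.01.\tag{6}$$

The sum is convex in $(r_i(1))_i$, so it is largest at a point where every $r_i(1)\in\{1,3/2\}$. Such a point defines a cut. The two arcs of an uncut edge contribute $2\phi(5/2)=3-\log(25/4)$. Those of a cut edge contribute $\phi(2)+\phi(3)=3-\log6$. So the sum is at most $F^*$. □

**Lemma 9.** *We have $\sup_{p\in\mathcal P(\mathcal G^+)}F(p)\ge F^*-0.01$.*

*Proof:* Choose $r_i(1)\in\{1,3/2\}$ according to a maximum cut, with $r_i(2)=5/2-r_i(1)$. Put $\pi_s=1-1/\bar r_s\in[1/2,2/3]$. For all arcs $s$ and all $i,j$,

$$1/2\le\pi_sr_i(j)\le1.\tag{7}$$

Let $U$ and $U'$ be independent and uniform on $[0,1]$. Each response equals $0$ when its covariate is at level $0$. Otherwise define the responses as follows.

- At level $s$, let $X_t=0$ exactly when $U'\le\pi_s$.
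- At level $i$, let $X_a$ be a function of $U$ taking the values $0,1,2$ with probabilities $1-5u/2$, $ur_i(1)$, $ur_i(2)$.
- In case II, at level $e=(s,j)$, let $X_b$ indicate a set of values of $U$ of measure $u/(2\pi_s)\le u$. Choose this set so that $X_a=j$ on it at level $i_j$.
- At the level of a test, let $X_c$ indicate an event in $(U,U')$, chosen below.

For a vertex test, choose any event meeting the three values of $X_a$ in the target amounts.

For the tests indexed by $e=(s,j)$, evaluate $X_t,X_a,X_b$ at the levels $s,i_j,y_e$, and write $\theta=\pi_sr_{i_j}(j)$. The event $D_j=\{X_t=0,X_a=j\}$ has measure $u\theta$. The event $D_0=\{X_t=0,X_a=0\}$ has measure greater than $\kappa+u/2$.

In case I, take the union of a subset of $D_0$ of measure $\kappa$ and a subset of $\{X_a=j\}$ of measure $u$ that contains $D_j$.

In case II, at $z'_e$ take $D_j\cap\{X_b=1\}$, which has measure $u/2$. At $z_e$ take the union of a subset of $D_0$ of measure $\kappa+u/2$ and a subset of $D_j$ of measure $u/2$ that contains $D_j\cap\{X_b=0\}$.

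These choices are possible by (7). They give $p^\tau=w^\tau$ for every test, $R_e=\kappa+u\theta$ and $C_s=1-\pi_s$. Since $K\log(1+\theta/K)\ge\theta-1/(2K)$, we obtain $F\ge F^*-2m/K$.

The variable $U'$ is shared only by $t,c$, and $U$ only by $a,c$ and, in case II, $b$. With independent covariates, the law is thus the margin of a DAG whose latent projection is a subgraph of $\mathcal G^+$. So it is Markov for $\mathcal G^+$. Independently replacing each active response by a uniform value, with probability tending to zero, gives positive Markov distributions that converge to it. □

### 4.4 The chain on five vertices

Write the chain as $Z_t\leftrightarrow t\leftrightarrow c\leftrightarrow a\leftrightarrow Z_a$. A positive distribution is Markov exactly when deleting any interior vertex leaves two independent parts. Equivalently:

- $Z_t$ and $Z_a$ are independent;
- the conditional law of $(X_t,X_c)$ does not depend on $Z_a$, and that of $(X_a,X_c)$ does not depend on $Z_t$;
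- $p(x_t,x_a\mid s,i)=p(x_t\mid s)\,p(x_a\mid i)$.

This is case I without $Z_c$. We replace the levels of $Z_c$ by further values of $X_c$.

Let $X_c$ take the values $0$, $*$, and $(i,j)$ for $1\le i\le k$ and $j\in\{1,2\}$. There is one test for each vertex $i$. It reads the cells with $X_c=*$ at $(Z_t,Z_a)=(0,0)$, and all other cells at $(0,i)$. Again $p^\tau$ is a distribution.

Under the target, $X_t=0$. The variable $X_c$ has mass $\kappa+u$ at each pair, mass $u/2$ at $*$, and the remaining mass, which exceeds $2/3$, at $0$. We set $X_a=j$ on mass $u$ within $\{X_c=(i,j)\}$, and $X_a=0$ everywhere else.

With coordinates in the order $t,a,c$, put

$$R_e=p(0,0,(i_j,j)\mid s,0),\qquad C_s=p(1,0,0\mid s,0).$$

Define the counts and $F$ as before.

**Lemma 10.** *The bounds of Lemmas 8 and 9 hold for the chain.*

*Proof:* If each test is met within $\delta$, we again obtain (5), together with $p(X_a\ne j,X_c=(i,j)\mid i)\le\kappa+\delta$. The proof of Lemma 8 in case I then applies with $X_c=(i,j)$ in place of $X_c=1$.

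For the lower bound, choose $r$ and $\pi$ as in Lemma 9. At $Z_a=i$, give $(X_a,X_c)$ its target law, except that on $\{X_c=*\}$ the value $X_a=j$ receives mass $u(r_i(j)-1)$ for $j=1,2$. Thus $p(X_a=j\mid i)=ur_i(j)$. At $Z_a=0$, keep the law of $X_c$ and put $X_a=0$.

At $Z_t=0$, put $X_t=0$. At an arc $s$, give the event $\{X_t=0\}$ the following masses:

- $\kappa+u\pi_sr_i(j)$ within each $\{X_c=(i,j)\}$;
- none within $\{X_c=*\}$;
- the remainder of $\pi_s$ within $\{X_c=0\}$.

When $Z_a=i$, the first of these consists of mass $\kappa$ with $X_a=0$ and mass $u\pi_sr_i(j)$ with $X_a=j$. This is possible by (7) and because $2k(\kappa+u)\le\pi_s\le2/3$.

The two margins involving $X_c$ have the required invariance. Moreover $p(X_t=0,X_a=j\mid s,i)=\pi_s\,ur_i(j)$ for $j=1,2$, so $X_t$ and $X_a$ are conditionally independent. The distribution is therefore Markov.

All tests are met exactly, and $R_e$ is as in Lemma 9. Also $C_s\ge1-\pi_s-3ku$, so $\log C_s\ge\log(1-\pi_s)-2/K$. Hence $F\ge F^*-6m/K=F^*-0.01$. Independent noise in each variable preserves the marginal independences and makes the distribution positive. □

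### 4.5 Proof of Theorem 3

(i) By Lemmas 7–10, $|\sup F-F^*|\le0.01$. Since $\log(25/24)>0.04$, knowing $\hat\ell$ within $0.01$ determines $\mathrm{maxcut}(\Gamma)$.

Repeating every observation $J$ times multiplies $\hat\ell$ by $J$. Taking $J=\lceil(100N)^{1/\gamma}\rceil$ ensures that $(JN)^{1-\gamma}\le J/100$, and keeps the reduction polynomial.

(ii) Let $\Gamma$ be a matching with $m$ edges, and replace the counts $n$ by $Jn+1$. Let $p_J$ be a maximizer for these positive counts. For any fixed $q$ in the model, the original log-likelihood satisfies

$$\ell(p_J)\ge\ell(q)+J^{-1}\sum_x\log q(x).$$

Hence $F(p_J)>F^*-0.02$ for large $J$, and (6) applies to $p_J$.

Exchanging the endpoints of any set of edges of $\Gamma$ permutes the states while preserving the counts and the model. Suppose a nontrivial exchange fixed $p_J$. Then $\rho_i=\rho_{i'}$, and so $r_i=r_{i'}$, on some edge $\{i,i'\}$. That edge would contribute only $2\phi(5/2)$ to (6), giving

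$$F(p_J)\le F^*-\log(25/24)+0.01<F^*-0.03 .$$

This is a contradiction. The $2^m$ images of $p_J$ are therefore distinct maximizers. □

**Corollary 11.** *The conclusions of Theorem 3 hold for every bi-directed forest containing a path on five vertices. Every other bi-directed forest is Markov equivalent to a tame graph.*

*Proof:* For the first claim, give the vertices off the path a single state. In the second case each tree has at most two non-leaves. Direct the edge at each leaf away from that leaf, choosing either direction for an isolated edge. No collider on any path changes, and the resulting districts have at most two vertices. □

**Corollary 12.** *When the graph is part of the input, Theorem 3(i) holds for bi-directed graphs on binary variables, even if the full table is given.*

*Proof:* Pad the five state spaces in §4.4 to sizes that are powers of two, and treat the added covariate levels as level $0$ in the lower bound. Both bounds are unaffected. Replace each vertex by a bi-directed clique of binary digits, and join adjacent cliques completely. This leaves the model unchanged, and the table still has polynomial size. □
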